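\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\Av}{\operatorname{Av}_{\theta}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title[Complex Wiener-It\^o integrals along a line of bidegrees]{Berry-Ess\'een bound for sums of complex Wiener-It\^o integrals along a line of bidegrees}
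\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F05; 60G15; 60H05}
\keywords{Fourth Moment Theorem, complex Wiener-It\^o integral, infinite chaos expansion, subharmonicity}

\begin{abstract}
Let $F$ be a finite or infinite sum of complex Wiener-It\^o integrals whose bidegrees $(p,q)$ lie on a line not parallel to the diagonal. Assume that $F$ is centered, with unit variance and finite fourth moment. We prove that $\E|F|^4\ge2$, and that the distance from $F$ to the standard complex Gaussian law is at most $C(\E|F|^4-2)^{1/2}$ in a smooth metric and at most $C(\E|F|^4-2)^{1/4}$ in the Wasserstein metric, with $C$ absolute. This follows from a Fourth Moment Theorem for arbitrary centered chaos expansions, in which the terms of order $l$ are multiplied by $e^{\mi l\theta}$ and both the moment and the distance are averaged over $\theta$. As an application, we determine all lines, additive semigroups and lower sets of bidegrees on which the Fourth Moment Theorem holds.
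\end{abstract}

\maketitle

\section{Introduction}

It\^o \cite{ito} decomposed the square-integrable functionals of a complex Gaussian process into chaoses $\HH_{p,q}$, indexed by two integers. The Fourth Moment Theorem of Nualart and Peccati \cite{NuP} was carried over to each of these spaces in \cite{CL,Cam}. Chen, Chen and Liu \cite{CCL} bounded the Wasserstein distance between an element of $\HH_{p,q}$ and a nondegenerate Gaussian variable with the same covariance by a multiple of the square root of
\[
\kappa(F)=\E|F|^4-2(\E|F|^2)^2-|\E F^2|^2 .
\]
They have since found the optimal rate for a fixed bidegree \cite{CCL2}.

For sums of chaoses, the fourth moment does not in general control the law. The usual central limit theorems, such as \cite[Theorem 3]{HN} and \cite[Theorem 5.5]{CCL}, assume that the contractions of every kernel tend to zero and that the tail of the expansion is uniformly small. In the real setting, Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS} proved a Fourth Moment Theorem for two chaoses of opposite parity. They proved another for infinite sums whose terms are independent and satisfy a regularity condition. See \cite{Man} for Edgeworth expansions on sums of chaoses.

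In the complex setting the indices fill a quadrant, and one can ask a geometric question: \emph{over which sets of bidegrees may one sum without losing the Fourth Moment Theorem?} The real theory covers the finite segments $p+q=l$.

We show in Theorem \ref{line} that every line not parallel to the diagonal is allowed. The sum may be infinite, its terms may be dependent, no tail condition is imposed, and the Berry-Ess\'een constant is absolute. Among these lines are $q=0,1,2,\dots$, which correspond to the Landau levels, or true polyanalytic Fock spaces. The line $p=1$ carries the integrals $\int_0^T\overline{g(Z_t)}\,\mathrm d\zeta_t$, where $g$ is a polynomial and $Z_t$ is the Ornstein-Uhlenbeck process driven by a complex Brownian motion $\zeta$. The case $g(z)=z$ gives the statistic studied in \cite[Section 4]{CCL}. On every line parallel to the diagonal the theorem is false (Theorem \ref{class}). Our bound has the optimal exponent $1/2$ in a smooth distance. In the Wasserstein distance we obtain the exponent $1/4$, and we do not know whether it is optimal.

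Theorem \ref{line} comes from Theorem \ref{average}, which puts no restriction on the bidegrees. Multiply the terms of total order $l$ of a centered functional $F$ by $e^{\mi l\theta}$, and call the result $F^\theta$. Then the mean of $\kappa(F^\theta)$ over $\theta$ is nonnegative whenever the mean fourth moment is finite. Moreover, if $F$ has unit variance and the mean fourth moment is close to $2$, then $F^\theta$ is nearly Gaussian for most $\theta$. On a line not parallel to the diagonal, changing $\theta$ only rotates the law of $F$.

For the proof we realize the laws of the $F^\theta$ as boundary values of a family indexed by the unit disc, on which $\kappa$ is subharmonic. The family is a form of the complex-time Segal-Bargmann transform of Driver, Hall and Kemp \cite{DHK}. The closest argument we know is due to Galatan \cite{Gal}. He compares absolute moments in one real chaos by deforming the inputs through complex Gaussian laws, and a weighted square appears there by the same mechanism as in our formula \eqref{second}. At the center of the disc we use Stein's method \cite{NP,Cam} and the Hankel forms of Janson, Peetre and Rochberg \cite{JPR}.

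Section \ref{sec2} fixes the notation. Section \ref{sec3} contains the two main theorems and their proofs. Section \ref{sec4} applies them to the classification of sets of bidegrees, and Section \ref{sec5} treats vectors whose components lie on parallel lines.

\section{Preliminaries}\label{sec2}

We refer to \cite{ito,Jan,CL} for background. Let $Z$ be a complex isonormal Gaussian process over a separable infinite-dimensional Hilbert space with orthonormal basis $(e_j)$. The variables $\xi_j=Z(e_j)$ are independent with law $\mathcal{CN}(0,1)$. Throughout, $N$ has the law $\mathcal{CN}(0,1)$, and $C$ denotes an absolute constant whose value may change. On $\C$ we use the variable $w$ and the Wirtinger derivatives $\partial,\bar\partial$.

For a holomorphic polynomial $P$ in $x=(z,y)\in\C^n\times\C^n$, put
\[
\Lambda=\sum_{j=1}^n\frac{\partial^2}{\partial z_j\partial y_j},\qquad
\W(P)=(e^{-\Lambda}P)(\xi,\bar\xi),\qquad \xi=(\xi_1,\dots,\xi_n).
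\]
The variables $\W(z^ay^b)/\sqrt{a!b!}$ are the normalized products of complex Hermite polynomials. As $n$ varies, those with $|a|=p$ and $|b|=q$ form an orthonormal basis of $\HH_{p,q}$, the space of the integrals $I_{p,q}(f)$. Write $\N=\{0,1,\dots\}$ and $\N^2_*=\N^2\setminus\{(0,0)\}$. For $S\subset\R^2$, let
\[
\HH_S=\bigoplus_{(p,q)\in S\cap\N^2_*}\HH_{p,q}.
\]
Thus the elements of $\HH_S$ are centered. For a centered $F=\sum I_{p,q}(f_{p,q})\in L^2(\Omega)$, define
\[
F^\theta=\sum_{p,q}e^{\mi(p+q)\theta}I_{p,q}(f_{p,q}),\qquad
\M(F)=\Av\E|F^\theta|^4,\qquad \Av=\frac1{2\pi}\int_0^{2\pi}\mathrm d\theta .
\]

We call a line \emph{admissible} if it is not parallel to the diagonal $p=q$. Such a line has an equation $p+q=\alpha(p-q)+\beta$ with $\alpha,\beta\in\R$. Replacing $Z$ by $e^{\mi\phi}Z$ preserves its law and multiplies the elements of $\HH_{p,q}$ by $e^{\mi(p-q)\phi}$. Hence, if $\ell$ is this line and $F=F(Z)\in\HH_\ell$, then
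\begin{equation}\label{rotation}
F^\theta=e^{\mi\beta\theta}F(e^{\mi\alpha\theta}Z)\overset{d}{=}e^{\mi\beta\theta}F .
\end{equation}

The Wasserstein distance $d_W(F,G)$ is the supremum of $|\E h(F)-\E h(G)|$ over the $1$-Lipschitz functions $h:\C\to\R$. The smooth distance $d_3(F,G)$ is the same supremum over the $C^3$ functions with $\norm{\nabla^jh}_\infty\le1$ for $j=1,2,3$. Both are invariant under a common rotation of $F$ and $G$, and $d_3\le d_W\le\norm{F-G}_2$. Convergence in $d_3$ implies convergence in distribution. We write $N_F$ for a centered Gaussian variable whose real and imaginary parts have the covariance matrix of $(\RE F,\IM F)$.

We need two classical facts. Let $\D$ be the unit disc, and let $\omega$ be the probability measure on $\D$ with density $\frac2\pi\log\frac1{|t|}$. If $v\in C(\overline{\D})\cap C^2(\D)$ has a bounded Laplacian, Green's formula reads
\begin{equation}\label{green}
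\Av v(e^{2\mi\theta})=v(0)+\int_{\D}\partial_t\partial_{\bar t}v\,\mathrm d\omega .
\end{equation}
Next, let $\norm{\cdot}_{S_r}$ be the Schatten norm. By Macaev's theorem \cite[Chapter III]{GK}, triangular truncation is bounded on $S_4$. Thus, for every finite matrix $M$ and all real numbers $x_b,y_c$,
\begin{equation}\label{macaev}
\norm{\big(\mathbf 1_{\{x_b<y_c\}}M(b,c)\big)_{b,c}}_{S_4}\le C\norm{M}_{S_4}.
\end{equation}
Indeed, this is a triangular truncation once the rows and columns are ordered by their labels and zero rows and columns are inserted.

\section{Berry-Ess\'een bound along a line of bidegrees}\label{sec3}

\subsection{Main results}

\begin{theorem}\label{line}
Let $\ell$ be an admissible line and let $F\in\HH_\ell\cap L^4(\Omega)$ satisfy $\E|F|^2=1$. Then $\kappa(F)\ge0$, with equality if and only if $F\in\HH_{1,0}\oplus\HH_{0,1}$. Moreover,
\begin{equation}\label{linebound}
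d_3(F,N)\le C\big(\E|F|^4-2\big)^{1/2},\qquad d_W(F,N)\le C\big(\E|F|^4-2\big)^{1/4},
\end{equation}
where $C$ depends neither on $F$ nor on $\ell$.
\end{theorem}

\begin{remark}
The exponent $1/2$ cannot be increased. For even $n$, let $F=n^{-1/2}\sum_{j\le n}c_j(|\xi_j|^2-1)$, with $c_j$ alternately equal to $1$ and $\mi$. Then $F\in\HH_{1,1}$ and $\E|F|^4-2=6/n$. On the other hand, $\log\E e^{\mi\RE F}=-\frac14-\frac{\mi}{6\sqrt n}+O(1/n)$, so $|\E\sin(\RE F)|$ is of order $n^{-1/2}$.
\end{remark}

\begin{remark}
For a single bidegree, \cite{CCL,CCL2} give better Wasserstein rates than \eqref{linebound}. Those proofs apply the real theory to $\RE F$ and $\IM F$, which is not possible here. For example, $F=\xi_1+s\xi_1^3$ lies on the line $q=0$, but the fourth cumulant of $\RE F$ is $3s+O(s^2)$, which is negative for small $s<0$.
\end{remark}

Theorem \ref{line} is a special case of the following result.

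\begin{theorem}\label{average}
Let $F$ be a functional of $Z$ with $\E F=0$, $\E|F|^2=1$ and $\M(F)<\infty$. Then $\Av\kappa(F^\theta)\ge0$, with equality if and only if $F\in\HH_{1,0}\oplus\HH_{0,1}$. In particular $\M(F)\ge2$. Moreover,
\begin{equation}\label{avbound}
\Av d_3(F^\theta,N)^2\le C\big(\M(F)-2\big),\qquad \Av d_W(F^\theta,N)^2\le C\big(\M(F)-2\big)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
The averages on the left of \eqref{avbound} cannot be replaced by the values at $\theta=0$. Take independent real variables $X_l$ in the chaos of total order $l$, with $\E X_l^2=1$ and $\E X_l^4\le4$. Then $F=n^{-1/2}\sum_{l=1}^nX_l$ has $\M(F)\le2+2/n$, although $F$ is real.
\end{remark}

For an arbitrary limiting covariance we have a qualitative statement.

\begin{corollary}\label{fmt}
Let $\ell_n$ be admissible lines and let $F_n\in\HH_{\ell_n}\cap L^4(\Omega)$ satisfy $\E|F_n|^2=1$. If $\kappa(F_n)\to0$, then $d_W(F_n,N_{F_n})\to0$. The converse holds if the variables $|F_n|^4$ are uniformly integrable.
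\end{corollary}

\subsection{Estimates on the disc and proofs of the main results}

Until the proof of Theorem \ref{average}, let $F=\W(P)$ for a polynomial $P$ on $\C^n\times\C^n$, with $\E F=P(0)=0$ and $\E|F|^2=1$. Let $\xi'$ be an independent copy of $\xi$. For $t\in\overline{\D}$, set
\[
X_t=\big(\xi,\ t\bar\xi+\sqrt{1-|t|^2}\,\xi'\big),\qquad P_t=e^{-t\Lambda}P,\qquad
\gamma_t=\sum_{j=1}^n\frac{\partial P_t}{\partial z_j}\frac{\partial P_t}{\partial y_j},
\]
\[
F_t=P_t(X_t),\qquad \Gamma_t=\gamma_t(X_t).
\]
Then $F_1=F$, while $F_0=P(\xi,\xi')$ is a holomorphic polynomial in independent Gaussian variables.

\begin{lemma}\label{deriv}
We have $F_{e^{2\mi\theta}}\overset d=F^\theta$. Let $\varphi:\C\to\C$ be smooth, and suppose that $\varphi$ and all its derivatives have polynomial growth. Then $u(t)=\E\varphi(F_t)$ is continuous on $\overline{\D}$ and smooth in $\D$, where
\begin{gather}
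\partial_tu=\E\big[\partial^2\varphi(F_t)\,\Gamma_t\big],\qquad
\partial_{\bar t}u=\E\big[\bar\partial^2\varphi(F_t)\,\overline{\Gamma_t}\big],\label{first}\\
\partial_t\partial_{\bar t}u=\E\big[\partial^2\bar\partial^2\varphi(F_t)\,|\Gamma_t|^2\big].\label{second}
\end{gather}
\end{lemma}

\begin{proof}
Write $X_t=(z,y)$. Apart from complex conjugates, the only nonzero second moments of this centered Gaussian vector are
\[
\E|z_j|^2=\E|y_j|^2=1,\qquad \E z_jy_j=t.
\]
So $X_t\overset d=e^{\mi\theta}X_1$ when $t=e^{2\mi\theta}$. For this $t$ and $P^\theta(x)=P(e^{\mi\theta}x)$, we have $P_t(e^{\mi\theta}x)=(e^{-\Lambda}P^\theta)(x)$. Therefore $F_t\overset d=\W(P^\theta)=F^\theta$.

Continuity of $u$ follows by dominated convergence. Let $U(t,x)$ be smooth, with derivatives of polynomial growth in $x$. The usual formula for differentiating a Gaussian expectation with respect to the covariance gives, in $\D$,
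\[
\partial_t\E U(t,X_t)=\E[(\partial_t+\Lambda)U(t,X_t)],\qquad
\partial_{\bar t}\E U(t,X_t)=\E[(\partial_{\bar t}+\bar\Lambda)U(t,X_t)],
\]
where $\bar\Lambda=\sum_j\partial_{\bar z_j}\partial_{\bar y_j}$. The polynomial $P_t(x)$ is holomorphic in $(t,x)$ and satisfies $(\partial_t+\Lambda)P_t=0$. By the chain rule,
\[
(\partial_t+\Lambda)\varphi(P_t)=\partial^2\varphi(P_t)\gamma_t,\qquad
(\partial_{\bar t}+\bar\Lambda)\varphi(P_t)=\bar\partial^2\varphi(P_t)\overline{\gamma_t}.
\]
This proves \eqref{first}. Since $\gamma_t$ is also holomorphic in $(t,x)$, multiplication by it commutes with $\partial_{\bar t}+\bar\Lambda$. Applying this operator to $\partial^2\varphi(P_t)\gamma_t$ gives \eqref{second}.
\end{proof}

\begin{proposition}\label{identity}
For all $t\in\overline{\D}$ we have $\E F_t=0$ and $\E|F_t|^2=1$. Define $\eta\ge0$ by $\eta^2=4\int_{\D}\E|\Gamma_t|^2\,\mathrm d\omega$. Then
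\begin{align}
\M(F)-2&=\kappa(F_0)+\eta^2,\label{id1}\\
\Av\kappa(F^\theta)&=\kappa(F_0)+4\int_{\D}\E|\Gamma_t-\E\Gamma_t|^2\,\mathrm d\omega.\label{id2}
\end{align}
\end{proposition}

\begin{proof}
The first assertion is \eqref{first} for $\varphi=w$ and $\varphi=|w|^2$. For $\varphi=|w|^4$, \eqref{second} gives $\partial_t\partial_{\bar t}\E|F_t|^4=4\E|\Gamma_t|^2$. For $\varphi=w^2$, \eqref{first} shows that $\E F_t^2$ is holomorphic with derivative $2\E\Gamma_t$. Hence $\partial_t\partial_{\bar t}|\E F_t^2|^2=4|\E\Gamma_t|^2$. As $\E F_0^2=P(0)^2=0$, both identities follow from \eqref{green}.
\end{proof}

\begin{remark}
For $F=I_{p,q}(f)$, formula \eqref{id2} is the fourth moment identity of \cite[Section 3.2]{CCL}. The term $\kappa(F_0)$ collects the contractions of $f$ with its reverse complex conjugate, and the integral collects those of $f$ with itself. In \cite{CCL} the second group is bounded by the first, with a constant depending on $(p,q)$. Here each group has its own role. The second controls the passage from $F$ to $F_0$, and the first the passage from $F_0$ to $N$.
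\end{remark}

The next proposition is the main estimate.

\begin{proposition}\label{compare}
We have $\Av d_3(F^\theta,F_0)^2\le C\eta^2$ and $\Av d_W(F^\theta,F_0)^2\le C\eta$.
\end{proposition}

\begin{proof}
For a function $g$ on $\C$, write $g_\varepsilon=\varepsilon^{-2}g(\cdot/\varepsilon)$. Fix a positive radial probability density $k$ with $|\nabla^jk|\le Ck$ for $j\le4$, whose Fourier transform is smooth and has no zero in the closed disc of radius $2$. A suitable normalized dilate of $\exp(-\sqrt{1+|w|^2})$ will do. Let $\mu_t$ be the law of $F_t$, and put
\[
a_\varepsilon(\theta)=\norm{(\mu_{e^{2\mi\theta}}-\mu_0)*k_\varepsilon}_{L^1(\C)}\le2 .
\]

\emph{Step 1: the smoothed laws.} We claim that
\begin{equation}\label{smoothed}
\Av a_\varepsilon(\theta)^2\le C\varepsilon^{-4}\eta^2\qquad\text{for all }\varepsilon>0.
\end{equation}
Fix $w\in\C$ and set
\[
\rho(t)=\E k_\varepsilon(w-F_t)>0,\qquad \nu(t)=\E\big[k_\varepsilon(w-F_t)|\Gamma_t|^2\big].
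\]
By Lemma \ref{deriv} and the Cauchy-Schwarz inequality,
\[
|\partial_t\rho|^2\le C\varepsilon^{-4}\rho\,\nu,\qquad |\partial_t\partial_{\bar t}\rho|\le C\varepsilon^{-4}\nu .
\]
Let $r_0=\rho(0)$ and $\Psi(r)=(r-r_0)^2/(r+r_0)$ for $r\ge0$. Then
\[
|\Psi'(r)|=\Big|1-\frac{4r_0^2}{(r+r_0)^2}\Big|\le3,\qquad 0\le r\Psi''(r)=\frac{8r_0^2r}{(r+r_0)^3}\le8 .
\]
Consequently
\[
|\partial_t\partial_{\bar t}\Psi(\rho)|=\big|\Psi'(\rho)\,\partial_t\partial_{\bar t}\rho+\Psi''(\rho)\,|\partial_t\rho|^2\big|\le C\varepsilon^{-4}\nu .
\]
Since $\Psi(\rho(0))=0$, formula \eqref{green} gives
\[
\Av\frac{(\rho(e^{2\mi\theta})-\rho(0))^2}{\rho(e^{2\mi\theta})+\rho(0)}\le C\varepsilon^{-4}\int_{\D}\nu\,\mathrm d\omega .
\]
Now integrate in $w$. The integral of $\nu(t)$ is $\E|\Gamma_t|^2$, so the right side becomes $C\varepsilon^{-4}\eta^2$. The denominator on the left has integral $2$, so by the Cauchy-Schwarz inequality the left side becomes at least $\frac12\Av a_\varepsilon^2$. This proves \eqref{smoothed}.

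\emph{Step 2: summation over scales.} Choose a real radial Schwartz function $\phi$ whose Fourier transform equals $1$ on the unit disc and vanishes outside the disc of radius $2$. By the choice of $k$, we can write $\phi_1-\phi_2=k*\psi$, where $\psi$ is a Schwartz function whose Fourier transform vanishes near $0$. All moments of $\psi$ vanish, so Taylor's formula gives
\[
\norm{\psi_\varepsilon*h}_\infty\le C\varepsilon^j\norm{\nabla^jh}_\infty,\qquad j=1,3 .
\]
For a Lipschitz function $h$,
\[
h*\phi_{2^{-J}}-h*\phi_{2^J}=\sum_{j=1-J}^{J}k_{2^{-j}}*\psi_{2^{-j}}*h .
\]
As $J\to\infty$, the first term on the left tends uniformly to $h$, and the Hessian of the second tends uniformly to zero. The laws $\mu_t$ are centered with unit variance. Hence the integral of the second term against $\mu_{e^{2\mi\theta}}-\mu_0$ tends to zero. It follows that
\[
d_W(F^\theta,F_0)\le C\sum_{j\in\mathbb Z}2^{-j}a_{2^{-j}}(\theta),\qquad
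d_3(F^\theta,F_0)\le C\sum_{j\in\mathbb Z}\min(2^{-j},2^{-3j})\,a_{2^{-j}}(\theta).
\]
By Step 1, $(\Av a_{2^{-j}}^2)^{1/2}\le C\min(1,4^j\eta)$. We conclude by Minkowski's inequality, because
\[
\sum_j2^{-j}\min(1,4^j\eta)\le4\sqrt\eta,\qquad \sum_j\min(2^{-j},2^{-3j})\,4^j\eta=3\eta .\qedhere
\]
\end{proof}

It remains to compare $F_0$ with $N$. Put $\delta=\bar w-\partial$ and $\bar\delta=w-\bar\partial$, so that $\E(\delta\varphi)(N)=0$. Test functions below, and those of their derivatives that occur, are continuous and have polynomial growth.

\begin{lemma}\label{hankel}
Let $Y=A(\xi_1,\dots,\xi_m)$, where $A$ is a holomorphic polynomial with $A(0)=0$ and $\E|Y|^2=1$. Define a vector $f$ and a symmetric matrix $K$, indexed by nonzero multi-indices, by
\[
f_a=\frac{\partial^aA(0)}{\sqrt{a!}},\qquad K(a,c)=\frac{\partial^{a+c}A(0)}{\sqrt{a!c!}} .
\]
Then
\begin{equation}\label{kappa0}
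\kappa(Y)=4\Vert K\bar f\Vert^2+\norm{K}_{S_4}^4 .
\end{equation}
If $\kappa(Y)\le1$, then for all test functions $\varphi$ and $\chi$,
\begin{align}
|\E(\delta\varphi)(Y)|&\le C\kappa(Y)^{1/4}\norm{\partial\varphi}_\infty,\label{stein1}\\
|\E(\delta^2\chi)(Y)|&\le C\kappa(Y)^{1/2}\sup_w\Big(|\partial^2\chi(w)|+\frac{|\partial\chi(w)|}{1+|w|}\Big).\label{stein2}
\end{align}
\end{lemma}

\begin{proof}
For a finitely supported matrix $M$ indexed by all multi-indices, put
\[
[M]=\sum_{a,b}M(a,b)\frac{\W(z^ay^b)}{\sqrt{a!b!}},\qquad\text{so that}\qquad \norm{[M]}_2=\norm M_{S_2}.
\]
For a holomorphic polynomial $B$, let $H_B(a,c)=\partial^{a+c}B(0)/\sqrt{a!c!}$ be its Hankel matrix. Write $\bar B$ for the polynomial with conjugate coefficients. We have
\[
e^{\Lambda}\big(A(z)\bar B(y)\big)=\sum_c\frac{\partial^cA(z)\,\partial^c\bar B(y)}{c!},\qquad
\frac{\partial^cA(z)}{\sqrt{c!}}=\sum_aH_A(a,c)\frac{z^a}{\sqrt{a!}} .
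\]
Applying $\W$, we obtain the product formula, valid for any two holomorphic polynomials,
\begin{equation}\label{product}
A(\xi)\overline{B(\xi)}=[H_AH_B^*].
\end{equation}
Separate the index $0$ from the others. Since $\norm f=1$,
\[
H_A=\begin{pmatrix}0&f^{\mathsf T}\\ f&K\end{pmatrix},\qquad
H_AH_A^*=\begin{pmatrix}1&f^{\mathsf T}K^*\\ K\bar f&ff^*+KK^*\end{pmatrix}.
\]
Now $\E|Y|^4=\norm{H_AH_A^*}_{S_2}^2$, $\E Y^2=0$ and $\norm{K^*f}=\Vert K\bar f\Vert$. This gives \eqref{kappa0}.

Let $B$ be the polynomial with $B(0)=0$ and $\sum_jz_j\partial_jB=A$, and put $\tau=\sum_j\partial_jA(\xi)\overline{\partial_jB(\xi)}$. Let $T$ be any holomorphic polynomial in $\xi$. The rule $\E[\bar\xi_jU]=\E[\partial_jU]$ yields
\begin{equation}\label{ibp}
\E\big[(\delta\varphi)(Y)\,\overline T\big]=\E\big[\partial\varphi(Y)\,(\tau-1)\,\overline T\big].
\end{equation}
By \eqref{product}, $\tau=[M]$ with $M(a,b)=\sum_c|c|\,H_A(a,c)\overline{H_B(b,c)}$. Also $H_B(b,c)=H_A(b,c)/(|b|+|c|)$ for $c\ne0$. Therefore
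\[
M=\begin{pmatrix}1&f^{\mathsf T}L^*\\ K\bar f&KL^*\end{pmatrix},\qquad L(b,c)=\frac{|c|}{|b|+|c|}K(b,c).
\]
Because $\frac{|c|}{|b|+|c|}=\int_0^\infty\mathbf 1_{\{|b|<s|c|\}}(1+s)^{-2}\,\mathrm ds$, inequality \eqref{macaev} gives $\norm L_{S_4}\le C\norm K_{S_4}$. Hence
\[
\tau-1=\overline T+R,\qquad \norm T_2\le C\kappa(Y)^{1/4},\qquad \norm R_2\le C\kappa(Y)^{1/2}.
\]
Here $T$ is the holomorphic polynomial with coefficient vector $L\bar f$, and $R$ comes from the two lower blocks of $M$. Inequality \eqref{stein1} follows from \eqref{ibp} with $1$ in place of $T$.

The operators $\partial$ and $\delta$ commute. Two applications of \eqref{ibp} therefore give
\[
\E(\delta^2\chi)(Y)=\E\big[(\delta\partial\chi)(Y)(\overline T+R)\big]
=\E\big[\partial^2\chi(Y)(\tau-1)\overline T\big]+\E\big[(\delta\partial\chi)(Y)R\big].
\]
Since $\E|Y|^4\le3$, the Cauchy-Schwarz inequality gives \eqref{stein2}.
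\end{proof}

\begin{lemma}\label{center}
For $Y$ as in Lemma \ref{hankel}, $d_3(Y,N)\le C\kappa(Y)^{1/2}$ and $d_W(Y,N)\le C\kappa(Y)^{1/4}$.
\end{lemma}

\begin{proof}
Both distances are at most $2$, so we may assume that $\kappa:=\kappa(Y)\le1$. For a real function $h$ with Lipschitz constant at most $C$, put
\[
h_r(w)=\E h(rw+\sqrt{1-r^2}N),\qquad v(r)=\E h_r(Y).
\]
Then $v$ is smooth on $[0,1)$ and continuous at $1$, and $v(1)-v(0)=\E h(Y)-\E h(N)$. Mehler's formula and Gaussian integration by parts give
\begin{equation}\label{mehler}
r\partial_rh_r=(\delta\bar\partial+\bar\delta\partial)h_r,\qquad
|\nabla^jh_r|\le Cr^j(1-r)^{-(j-1)/2}\quad(1\le j\le6).
\end{equation}
By \eqref{stein1} with $\varphi=\bar\partial h_r$, we have $|v'(r)|\le C\kappa^{1/4}(1-r)^{-1/2}$. This proves the bound on $d_W$.

Next let $g$ be a test function for $d_3$ with $g(0)=0$. Fix a smooth real function $\vartheta$ equal to $0$ for $|w|\le1$ and to $1$ for $|w|\ge2$. Put $\chi=\vartheta g/\bar w^2$ and
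\[
h=g-\RE\delta^2\chi=(1-\vartheta)g+\RE\Big(\frac{2\partial(\vartheta g)}{\bar w}-\frac{\partial^2(\vartheta g)}{\bar w^2}\Big).
\]
The functions $\partial\chi$ and $\partial^2\chi$ are bounded by $C$. By \eqref{stein2}, it suffices to prove that $|v(1)-v(0)|\le C\sqrt\kappa$ for this $h$. We have $|\nabla h|\le C$ and $|h(w)|\le C/(1+|w|)$. Putting all derivatives on the Gaussian density, we get in addition to \eqref{mehler} that
\begin{equation}\label{decay}
|w|\,|\nabla^5h_r(w)|\le C\frac{r^5|w|}{1+r|w|}(1-r)^{-5/2}\le Cr^4(1-r)^{-5/2}.
\end{equation}

The operators $\mathsf a=\delta\bar\partial$ and $\mathsf b=\bar\delta\partial$ commute. They satisfy $\mathsf a(\mathsf a-1)=\delta^2\bar\partial^2$, $\bar\partial^2\mathsf a=(\mathsf a+2)\bar\partial^2$ and $\bar\partial\mathsf b=\mathsf b\bar\partial$. From the identity
\[
(\mathsf a+\mathsf b)(\mathsf a+\mathsf b-1)(\mathsf a+\mathsf b-2)=\mathsf a(\mathsf a-1)(\mathsf a+3\mathsf b-2)+\mathsf b(\mathsf b-1)(\mathsf b+3\mathsf a-2)
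\]
and \eqref{mehler}, we obtain
\[
r^3\partial_r^3h_r=2\RE\delta^2\chi_r,\qquad \chi_r=(\mathsf a+3\mathsf b)\bar\partial^2h_r .
\]
By \eqref{mehler} and \eqref{decay},
\[
|\partial^2\chi_r|+\frac{|\partial\chi_r|}{1+|w|}\le C\Big(|w|\,|\nabla^5h_r|+\sum_{j=3}^6|\nabla^jh_r|\Big)\le Cr^3(1-r)^{-5/2}.
\]
So \eqref{stein2} gives $|v'''(r)|\le C\sqrt\kappa\,(1-r)^{-5/2}$. At $r=0$, the functions $\partial_rh_r$ and $\partial_r^2h_r$ are polynomials of degree at most two with Gaussian mean zero. Since $Y$ and $N$ have the same moments up to order two, $v'(0)=v''(0)=0$. Taylor's formula now gives
\[
|v(1)-v(0)|\le\frac12\int_0^1(1-r)^2|v'''(r)|\,\mathrm dr\le C\sqrt\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{average}]
Suppose first that $F=\W(P)$. Lemmas \ref{hankel} and \ref{center} apply to $Y=F_0$, with $A=P$ and $m=2n$. By \eqref{id2} and \eqref{kappa0},
\begin{equation}\label{lower}
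\Av\kappa(F^\theta)\ge\kappa(F_0)\ge\norm K_{S_4}^4\ge0 .
\end{equation}
By \eqref{id1}, both $\kappa(F_0)$ and $\eta^2$ are at most $\M(F)-2$. So \eqref{avbound} follows from Proposition \ref{compare}, Lemma \ref{center} and the triangle inequality.

For general $F$, let $\mathcal K_n$ be the Fej\'er kernel and put
\[
G_n=\E\big[\Av\mathcal K_n(\theta)F^\theta\,\big|\,\xi_1,\dots,\xi_n\big].
\]
This is a centered polynomial in the $\xi_j$ and $\bar\xi_j$, and $\norm{G_n^\theta-F^\theta}_2=\norm{G_n-F}_2\to0$. Both operations defining $G_n$ commute with $F\mapsto F^\theta$, so Jensen's inequality gives $\M(G_n)\le\M(F)$. Apply the polynomial case to $G_n/\norm{G_n}_2$ and let $n\to\infty$. This yields \eqref{avbound} and
\[
0\le\limsup_n\Av\kappa(G_n^\theta)\le\Av\kappa(F^\theta).
\]
If the right side is zero, then by \eqref{lower} every Hermite coefficient of $G_n$ of order at least two tends to zero. Hence $F\in\HH_{1,0}\oplus\HH_{0,1}$. Conversely, for such $F$ every $F^\theta$ is Gaussian, and $\kappa(F^\theta)=0$.
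\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
By \eqref{rotation} and the rotation invariance of $N$, none of $\E|F^\theta|^4$, $\kappa(F^\theta)$, $d_3(F^\theta,N)$ and $d_W(F^\theta,N)$ depends on $\theta$. Apply Theorem \ref{average}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fmt}]
Let $F_n'$ be the same functional of an independent copy of $Z$, and put $G_n=(F_n+\mi F_n')/\sqrt2$. For the combined process, the bidegrees of $G_n$ lie on $\ell_n$. Moreover $\E|G_n|^2=1$ and $\E|G_n|^4=2+\kappa(F_n)/2$. So $G_n\to N$ in distribution by Theorem \ref{line}.

Let $X$ be a limit in distribution of a subsequence of $(F_n)$, and let $X'$ be an independent copy. Then $X+\mi X'$ is Gaussian, so $X$ is Gaussian by Cram\'er's decomposition theorem. The fourth moments of $F_n$ are bounded. Hence the first two moments converge along the subsequence, and both $F_n$ and $N_{F_n}$ tend to $X$ in $d_W$. This proves the first assertion. The converse holds because uniform integrability gives convergence of the fourth moments along every convergent subsequence.
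\end{proof}

\section{Application}\label{sec4}

We say that $S\subset\N^2_*$ has the \emph{fourth moment property} if $d_W(F_n,N_{F_n})\to0$ for every sequence $F_n\in\HH_S\cap L^4(\Omega)$ with $\E|F_n|^2=1$ and $\kappa(F_n)\to0$. We call $S$ a \emph{lower set} if, with $(p,q)$, it contains every $(p',q')\in\N^2_*$ such that $p'\le p$ and $q'\le q$. This is the partial order on bidegrees that appears in \cite{CCL}. For $a=(p,q)$, write $\bar a=(q,p)$.

\begin{theorem}\label{class}
Let $S\subset\N^2_*$ be nonempty.
\begin{itemize}
\item[(i)] If $S=\ell\cap\N^2_*$ for a line $\ell$, then $S$ has the fourth moment property if and only if $\ell$ is not parallel to the diagonal.
\item[(ii)] If $S$ is closed under addition, then it has the property if and only if it lies on a line through the origin other than the diagonal.
\item[(iii)] If $S$ is a lower set, then it has the property if and only if it lies in one coordinate axis or in the triangle $p+q\le2$.
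\end{itemize}
\end{theorem}

All the negative statements come from a single obstruction.

\begin{lemma}\label{obstruction}
If $a,b,c\in S$ and $a+b+\bar c\in S$, then $S$ does not have the fourth moment property.
\end{lemma}

\begin{proof}
Let $N_1,N_2,N_3$ be independent copies of $N$. For real $s$, put
\[
Y_s=N_1+N_2+N_3+sN_1N_2\overline{N_3}.
\]
Then $\E Y_s^2=0$ and $\E|Y_s|^2=3+s^2$. Conditioning on $(N_1,N_2)$ gives $\E|Y_s|^4=18+8s+24s^2+8s^4$. Hence
\[
\kappa(Y_s)=2s(4+6s+3s^3),
\]
which vanishes at some $s\in(-1,0)$. Fix this $s$. The last term of $Y_s$ is its part that is odd in each $N_i$, so $\E|Y_s|^{2j}\ge s^{2j}(j!)^3$ for all $j\ge1$. Thus $Y_s$ is not Gaussian.

The monomial $\xi_1\cdots\xi_p\bar\xi_{p+1}\cdots\bar\xi_{p+q}$ belongs to $\HH_{p,q}$, has unit variance, and has a rotation invariant law. Let $X_{1,n},X_{2,n},X_{3,n}$ be normalized sums of $n$ such monomials, of bidegrees $a,b,c$ respectively, with no variable used twice. Then
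\[
X_{1,n}+X_{2,n}+X_{3,n}+sX_{1,n}X_{2,n}\overline{X_{3,n}}\in\HH_S .
\]
By the central limit theorem, these variables converge to $Y_s$ in distribution and with all moments. After normalization they violate the fourth moment property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
By Corollary \ref{fmt}, every subset of an admissible line has the property. We treat the remaining cases.

(i) If $\ell$ is parallel to the diagonal and $a\in S$, then $a+a+\bar a\in S$, and Lemma \ref{obstruction} applies.

(ii) If $S$ lies on the diagonal and $a\in S$, then $a+a+\bar a=3a\in S$. If $S$ lies on no line through the origin, it contains linearly independent vectors $u,v$. Put $c=|\det(u,v)|\,u\in S$, so that $\bar c\in\mathbb Zu+\mathbb Zv$. Take $a=j(u+v)$ with $j$ large. Then $a+a+\bar c$ is a combination of $u$ and $v$ with positive integer coefficients, so it lies in $S$. In both cases Lemma \ref{obstruction} applies.

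(iii) Suppose that $S$ lies neither in an axis nor in the triangle. Then it contains $(1,0)$, $(0,1)$ and a point with $p+q=3$. Every such point equals $a+b+\bar c$ for some $a,b,c\in\{(1,0),(0,1)\}$, so Lemma \ref{obstruction} applies.

Suppose finally that $S$ lies in the triangle. For $F\in\HH_S$, each $\RE(e^{\mi\theta}F)$ is a sum of real integrals of orders one and two. For such sums the fourth cumulant $\kappa_4$ is nonnegative and the real Fourth Moment Theorem holds \cite[Theorems 1.1 and 1.2]{BKS}. By multilinearity, $\kappa_4(\RE(e^{\mi\theta}F))$ is a trigonometric polynomial of degree at most four with mean $\frac38\kappa(F)$. Being nonnegative, it tends to zero for every $\theta$ when $\kappa(F_n)\to0$. The Cram\'er-Wold device completes the proof.
\end{proof}

\section{Berry-Ess\'een bound for vectors on parallel lines}\label{sec5}

By Lemma \ref{obstruction}, a union of two parallel admissible lines can fail to have the fourth moment property. For example, the lines $q=0$ and $q=1$ contain $(1,0)$ and $(2,1)$. The fourth moment does control the law if the components on the different lines are kept apart as a vector.

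Let $\sigma$ be the uniform probability measure on the unit sphere of $\C^d$, and write $a\cdot x=\sum_ja_jx_j$.

\begin{theorem}\label{vector}
Let $\ell_1,\dots,\ell_d$ be parallel admissible lines, not necessarily distinct. Let $F=(F_1,\dots,F_d)$, where $F_j\in\HH_{\ell_j}\cap L^4(\Omega)$ and $\E[F_j\overline{F_r}]=\mathbf 1_{\{j=r\}}$. Then $\E\norm F^4\ge d(d+1)$, and
\begin{equation}\label{sliced}
\int d_3(a\cdot F,N)^2\,\mathrm d\sigma(a)\le C\Big(\frac{\E\norm F^4}{d(d+1)}-1\Big),
\end{equation}
where $C$ depends neither on $d$ nor on the lines. In particular, for fixed $d$, a sequence of such vectors with $\E\norm F^4\to d(d+1)$ converges in distribution to $\mathcal{CN}_d(0,\mathrm{Id})$.
\end{theorem}

\begin{proof}
The lines have equations $p+q=\alpha(p-q)+\beta_j$ with a common $\alpha$. As in \eqref{rotation},
\[
(F_1^\theta,\dots,F_d^\theta)\overset d=(e^{\mi\beta_1\theta}F_1,\dots,e^{\mi\beta_d\theta}F_d).
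\]
For a unit vector $a$, it follows that $(a\cdot F)^\theta\overset d=a^\theta\cdot F$, where $a^\theta_j=e^{\mi\beta_j\theta}a_j$. The variable $a\cdot F$ has unit variance and $\M(a\cdot F)\le\E\norm F^4<\infty$. So Theorem \ref{average} gives
\[
0\le\Av d_3(a^\theta\cdot F,N)^2\le C\big(\Av\E|a^\theta\cdot F|^4-2\big).
\]
The measure $\sigma$ is invariant under $a\mapsto a^\theta$, and $\int|a\cdot x|^4\,\mathrm d\sigma(a)=2\norm x^4/(d(d+1))$. Integrating in $a$ proves \eqref{sliced} and the moment inequality.

The function $a\mapsto d_3(a\cdot F,N)$ is $1$-Lipschitz. For fixed $d$, it therefore tends to zero at every unit vector $a$ when the right side of \eqref{sliced} tends to zero. The last assertion follows from the Cram\'er-Wold device.
\end{proof}

\end{document}
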